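# Estimating the minimum mean squared error over symmetric convex classes: Gaussian complexity and Rademacher type

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of $L^*=\min_f \mathbf E\{(Y-f(X))^2\}$ from $n$ i.i.d. observations. The response is bounded, the distribution of $X$ is arbitrary, and the regression function lies in a known, uniformly bounded, symmetric convex class with worst-case Gaussian complexity $G_n$. Up to logarithmic factors, the minimax error is always at least $n^{-1/2}+G_n^2$, and it is at most $n^{-1/2}+G_n^\tau$ if the class has Rademacher type $\tau\in[1,2]$ with a polylogarithmic constant. This determines the minimax rate, up to logarithms, for every such class of type 2. For each $\tau$, the exponent $\tau$ cannot be improved in the worst case over classes.

*Key words:* Gaussian complexity, mean squared error, minimax rate, nonparametric regression, Rademacher type.

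*MSC 2020:* primary 62G08, secondary 62C20, 46B07.

## 1 Introduction

Let $(X,Y)$ be a random pair, where $X$ has distribution $\mu$ on a measurable space $\mathcal X$ and $|Y|\le1$. Put
$$m(x)=\mathbf E\{Y\mid X=x\},\qquad L^*=\mathbf E\{(Y-m(X))^2\}.$$
The number $L^*$ tells us whether the features $X$ are good enough for predicting $Y$. We want to estimate it from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$.

Devroye, Györfi, Schäfer and Walk [7] showed that no rate of convergence holds for all distributions. For Lipschitz $m$ on a bounded subset of $\mathbb R^d$, $d\ge3$, they compared two methods. Learning $m$ on half of the data and testing on the other half gives the rate $n^{-2/(d+2)}$. A balanced nearest neighbor estimate, which never learns $m$, gives the better rate $n^{-1/2}+n^{-2/d}$. We ask which property of the model produces this gain, and what the rate is in models that have no useful notion of a neighbor.

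By a **class** we mean a nonempty convex set $F=-F$ of measurable functions $\mathcal X\to[-1,1]$. For measurability we assume that $F$ has a countable subset that is dense for pointwise convergence. The **minimax error** is
$$R_n=\inf_{\phi_n}\ \sup\ \mathbf E|\phi_n-L^*|,$$
where $\phi_n$ ranges over all estimates, and the supremum is over all distributions with $|Y|\le1$ and $m\in F$. No condition is placed on $\mu$ or on the conditional variance.

Two quantities will describe $F$. For a compact set $K\subset\mathbb R^n$ let
$$h_K(z)=\max_{u\in K}|\langle u,z\rangle|,\qquad w(K)=\mathbf E\,h_K(g),$$
where $g$ is a standard Gaussian vector. For $x\in\mathcal X^n$ let $F_x$ be the closure of $\{(f(x_1),\dots,f(x_n)):f\in F\}$. The **Gaussian complexity**
$$G_n=\sup_{x\in\mathcal X^n} w(F_x)/n$$
measures the size of $F$.

The second quantity measures its shape. Let $1\le\tau\le2$. A compact symmetric convex set $K$, with Minkowski functional $\|\cdot\|_K$, has **type $\tau$ with constant $T\ge1$** if
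$$\mathbf E\Big\|\sum_{i=1}^j\sigma_iu_i\Big\|_K\le Tj^{1/\tau}\qquad\text{for all } j \text{ and all } u_1,\dots,u_j\in K, \tag{1}$$
where the $\sigma_i$ are independent uniform signs. Linear images of $K$ inherit (1). Let $T_n$ be the smallest constant that works for every $F_x$, $x\in\mathcal X^n$. For $\tau=1$ we always have $T_n=1$. If $F$ is a linear image of the unit ball of a Banach space of Rademacher type $\tau$, then $T_n$ is bounded.

Our main result (Theorems 1 and 3) is that, for every class, every $\tau\in[1,2]$ and every $n\ge3$,
$$c\Big(\frac1{\sqrt n}+\frac{G_n^2}{\log^Cn}\Big)\ \le\ R_n\ \le\ C\Big(\frac1{\sqrt n}+(T_nG_n)^\tau\log^Cn\Big), \tag{2}$$
with absolute constants $c,C>0$.

For $\tau=1$ the upper bound is classical, since it holds for the minimal empirical risk. For $\tau=2$ and polylogarithmic $T_n$, the two sides agree up to logarithms. The term $G_n^2$ is, again up to logarithms, the known bound for learning $m$ from *noiseless* responses (Srebro, Sridharan and Tewari [24]). The Lipschitz class has type 2 with $T_n=O(\sqrt{\log n})$, which accounts for the gain found in [7].

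Suppose, for instance, that $G_n=O(n^{-1/p})$ with $p>2$, and that $T_n$ is polylogarithmic. Splitting the data guarantees $n^{-2/(p+2)}$ up to logarithms (cf. Rakhlin, Sridharan and Tsybakov [20]), which is slower than $n^{-1/2}$. Our estimate is $\sqrt n$-consistent and asymptotically normal whenever $p<2\tau$. Neither this threshold nor the exponent $\tau$ in (2) can be raised in general (Theorem 5).

Much of the earlier work concerns particular models. Nearest neighbor estimates are studied further in [6]. For Hölder classes see Robins et al. [22] and McClean et al. [16], and, for constant conditional variance, Aronow and Lopatto [1] and Dobriban et al. [8]. Kong and Valiant [13] treat linear regression under assumptions on the design. Kennedy [12] lists minimax rates for such functionals beyond Hölder classes among the open problems. The structure-agnostic results of [2], [10] and [11] describe the attainable error through the errors of given learners. The bounds in (2) depend on the geometry of the model instead. In the Gaussian sequence model, Donoho and Nussbaum [9] and Cai and Low [5] studied quadratic and nonquadratic estimates of a quadratic functional over orthosymmetric sets. Their cases resemble our cases $\tau=2$ and $\tau<2$, but we have neither a distinguished basis nor a known noise level.

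Throughout, $n\ge3$, $\ell=\log n$ and $\alpha=1/\tau-1/2$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. We write $A\lessapprox B$ for $A\le C\ell^CB$. The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm.

## 2 A lower bound for every class

A set $A\subset\mathbb R^N$ is said to **$\lambda$-shatter** a set $H$ of coordinates, at levels $(a_i)_{i\in H}$, if for every $\sigma\in\{-1,1\}^H$ there is $z^\sigma\in A$ with $\sigma_i(z_i^\sigma-a_i)\ge\lambda$ for all $i\in H$. If $A$ is symmetric and convex, the levels may be taken to be zero: replace $z^\sigma$ by $(z^\sigma-z^{-\sigma})/2$.

The following lemma and its argument are a version of a result of Rudelson and Vershynin [23]. We include the proof because Section 3 needs the precise dependence on $N$.

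**Lemma 1** *Let $0<\lambda\le1$ and $J=\lceil\log_2\log_2(8N)\rceil$. If $A\subset[-1,1]^N$ does not $\lambda$-shatter any set of more than $v$ coordinates, then $A$ has a $5J\lambda$-net in the maximum norm consisting of at most $(4N/\lambda)^{2v}$ of its points.*

**Proof.** Let $B\subset A$ be a nonempty finite set whose points are more than $5J\lambda$ apart. Let $s(B)$ be the number of pairs $(H,a)$, $a\in(\lambda\mathbb Z)^H$, such that $B$ $\lambda$-shatters $H$ at levels $a$. The empty pair is counted. Each coordinate has at most $3/\lambda$ possible levels, so $s(B)\le(4N/\lambda)^v$. It suffices to prove $s(B)\ge\sqrt{|B|}$, since a maximal $B$ is a net. We use induction, the case $|B|=1$ being clear.

Let $|B|\ge2$. We claim that, for some $i$ and some $a\in\lambda\mathbb Z$, the sets
$$B_+=\{z\in B:z_i\ge a+\lambda\},\qquad B_-=\{z\in B:z_i\le a-\lambda\}$$
are nonempty and satisfy $\sqrt{|B_+|}+\sqrt{|B_-|}\ge\sqrt{|B|}$.

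Suppose not, and let $z$ be uniform on $B$. For each $i$ let $b_i$ be the smallest point of $\lambda\mathbb Z$ with $\mathbf P\{z_i>b_i\}\le1/2$, and put $p_j=\mathbf P\{z_i>b_i+2j\lambda\}$. The choice $a=b_i+(2j+1)\lambda$ gives
$$\sqrt{p_{j+1}}\le1-\sqrt{1-p_j}\le p_j .$$
Hence $p_J\le2^{-2^J}\le1/(8N)$. In the same way, $\mathbf P\{z_i<b_i-(2J+1)\lambda\}\le1/(8N)$. So at least three quarters of $B$, and hence at least two points, lie in a cube of side $(4J+1)\lambda$. This contradiction proves the claim.

A pair shattered by both $B_+$ and $B_-$ cannot involve coordinate $i$. Adjoining $i$ at level $a$ turns it into a pair that is shattered by $B$ but by neither $B_+$ nor $B_-$. Therefore $s(B)\ge s(B_+)+s(B_-)\ge\sqrt{|B|}$. □

**Theorem 1** *For every class $F$,*
$$R_n\ge c\big(n^{-1/2}+G_n^2/\log^Cn\big).$$

The proof finds a large cube in $F$, as in Mendelson and Vershynin [17]. It then matches moments of the unknown point masses of $\mu$, a technique used for discrete distributions by Wu and Yang [27] and for discrete covariates by Zeng et al. [28].

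**Proof.** Take $X$ constant and $Y$ symmetric on $\{-1,0,1\}$. Then $m=0$ and $L^*=\mathbf P\{Y\neq0\}$ is a binomial parameter, so $R_n\ge cn^{-1/2}$.

Call $(k,\gamma)$ admissible if $k\le n$, $0<\gamma\le 1$, and there are $k$ points on which $F$ realizes every vector in $[-\gamma,\gamma]^k$. Let $\Gamma$ be the supremum of $\gamma\sqrt k$ over admissible pairs, or zero if there are none. If $F$ $\lambda$-shatters $v\le n$ points, it does so at level zero. Taking convex combinations, one coordinate at a time, shows that $(v,\lambda)$ is admissible. Thus $v\le\Gamma^2/\lambda^2$. Lemma 1 with $N=n$ and Dudley's entropy bound [14] give
$$w(F_x)\le CJ+CJ\sqrt n\int_{1/n}^1\frac\Gamma\lambda\sqrt{\log(4n/\lambda)}\,d\lambda\ \lessapprox\ 1+\Gamma\sqrt n .$$
It therefore suffices to show that $k\gamma^2/n\lessapprox R_n$ for every admissible pair. Put $r=\lceil\log_2(8n)\rceil$. If $k<4096r^2$, this follows from $R_n\ge cn^{-1/2}$. So let $k\ge4096r^2$, and let $x_1,\dots,x_k$ be the corresponding points.

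Set $b=1/(4r^2)$ and
$$\omega_i=b+(1-b)\sin^2\frac{\pi i}{2r},\qquad i\in\mathbb Z/2r\mathbb Z.$$
Let $\nu_0$ and $\nu_1$ be the distributions of $\omega_i$ when $i$ is uniform on the even and on the odd residues. A polynomial of degree less than $r$ in $\omega_i$ is a trigonometric polynomial of degree less than $r$ in $\pi i/r$, and both averages equal its constant term. Thus the moments of $\nu_0$ and $\nu_1$ of order less than $r$ agree. On the other hand, $\omega_i=\omega_{-i}$, the sequence $\omega_0,\dots,\omega_r$ increases, and $\omega_1\ge r^{-2}$. Hence
$$\int\frac{d\nu_0}{\omega}-\int\frac{d\nu_1}{\omega}=\frac1r\sum_i\frac{(-1)^i}{\omega_i}\ge\frac1r\Big(\frac1{\omega_0}-\frac2{\omega_1}\Big)\ge2r. \tag{3}$$

For $U\in[b,1]^{k-1}$ define a distribution $\mathbf P_U$ by
$$\mathbf P_U\{X=x_j,\ Y=\pm1\}=\frac{U_j\pm\gamma b}{8n},\qquad j<k,$$
with the remaining mass divided equally between $(x_k,1)$ and $(x_k,-1)$. Then $m(x_j)=\gamma b/U_j\in[0,\gamma]$ for $j<k$, and $m(x_k)=0$. So $m$ has a version in $F$, and
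$$L^*=1-\frac{\gamma^2b^2}{4n}\sum_{j<k}\frac1{U_j}.$$
Draw the $U_j$ independently, either all from $\nu_0$ or all from $\nu_1$. By (3), the two means of $L^*$ differ by at least
$$\delta=\frac{(k-1)\gamma^2}{32nr^3}.$$
Both standard deviations are at most $\gamma^2b\sqrt k/(4n)\le\delta/16$. Under each prior, $L^*$ is therefore within $\delta/4$ of its mean with probability at least $15/16$.

Now fix all coordinates of $U$ except $U_j$. We can write $\mathbf P_U=Q+(U_j-b)\rho/(4n)$, where $Q$ is a probability measure, $\rho$ is a signed measure of total variation norm 2, and neither depends on $U_j$. Consequently
$$\mathbf P_U^{\otimes n}=\sum_{i=0}^n(U_j-b)^i\rho_i,$$
where $\rho_i$ has norm at most $\binom ni(2n)^{-i}\le2^{-i}$. Changing the law of $U_j$ from $\nu_0$ to $\nu_1$ affects only the terms with $i\ge r$, and changes the mixture by at most $2^{1-r}$ in norm. After all $k-1$ changes, the two laws of the sample differ by at most $n2^{1-r}\le1/4$ in norm.

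The two error probabilities of any test between the priors thus sum to at least $7/8$. Apply this to the test that compares $\phi_n$ with the midpoint of the two means. Under one of the priors, $|\phi_n-L^*|\ge\delta/4$ with probability at least $3/8$. Hence $R_n\ge3\delta/32$. □

## 3 Covering a convex set modulo a subspace

Our estimate will remove a linear subspace from the data and learn only what is left. The next theorem bounds the size of what is left.

**Theorem 2** *Let $K\subset\mathbb R^n$ be compact, symmetric and convex, of type $\tau$ with constant $T$. Let $0<k\le n$ and $1\le D\le n$. There are an orthogonal projection $P$ of rank at most $k$ and a set $S\subset K$ with $|S|\le e^D$ such that*
$$\max_{u\in K}\min_{v\in S}|(I-P)(u-v)|\ \lessapprox\ \frac{T\,w(K)}{\sqrt k}\,\max\{1,k/D\}^{\alpha}. \tag{4}$$

For $\tau=2$ this amounts to a known bound on Kolmogorov widths (Pisier [19], Chapter 10). Neykov [18] uses type 2 in a related way for estimating a Gaussian mean. What we need beyond this is the tradeoff between $k$ and $D$ for $\tau<2$.

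We use the following published facts.

(a) *Sudakov's inequality* [14]. For $s\ge1$, every compact $A\subset\mathbb R^n$ contains a Euclidean $Cw(A)/\sqrt s$-net with at most $e^s$ points.

(b) *Anderson's inequality* [14]. A translation does not increase the standard Gaussian measure of a symmetric convex set. The mean of a seminorm of a centered Gaussian vector is monotone in the covariance matrix.

(c) *Talagrand's inequality* [25]. If a law has relative entropy at most $B$ with respect to that of $g$, then a vector $z$ with this law can be coupled with $g$ so that $\mathbf E|g-z|^2\le2B$.

(d) *Pisier's inequality* ([19], Chapter 2). For every seminorm $h$ on $\mathbb R^n$ and every square integrable $\varphi:\mathbb R^n\to\mathbb R^n$,
$$\mathbf E\,h\Big(\sum_ig_i\,\mathbf E\{g_i\varphi(g)\}\Big)\le C\ell\,\big(\mathbf E\,h(\varphi(g))^2\big)^{1/2}.$$

The next lemma is a finite-dimensional form of the connection between small ball probabilities and approximation of Gaussian vectors (cf. Li and Linde [15]).

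**Lemma 2** *Let $S\subset\mathbb R^n$ be finite and $\mathbf P\{h_S(g)\le t\}\ge e^{-B}$. Then $w((I-P)S)\le C\ell t$ for some orthogonal projection $P$ of rank at most $8B$.*

**Proof.** The law of $g$ conditioned on $h_S(g)\le t$ has relative entropy at most $B$. By (c) there is a coupling with $h_S(z)\le t$ and $\mathbf E|g-z|^2\le2B$. Put $A=\mathbf E\{zg^T\}$. Since $I-A=\mathbf E\{(g-z)g^T\}$, Bessel's inequality gives $\|I-A\|_{\rm HS}^2\le2B$.

A unit vector $v$ with $|Av|<1/2$ has $|(I-A)v|>1/2$. Hence at most $8B$ singular values of $A$ are smaller than $1/2$. Let $P$ project onto the corresponding left singular vectors. Then $4AA^T-(I-P)$ is positive semidefinite. By (b), and by (d) with $\varphi(g)=\mathbf E\{z\mid g\}$,
$$w((I-P)S)=\mathbf E\,h_S((I-P)g)\le2\,\mathbf E\,h_S(Ag)\le C\ell t.\qquad\square$$

**Proof of Theorem 2.** We may assume $W:=w(K)>0$. If $k\le D$, take $P=0$ and use (a). Let $k>D$.

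We first show that, for every $S\subset K$ with $|S|\le e^s$ and $1\le s\le2k$, there is an orthogonal projection $P_S$ with
$$\operatorname{rank}P_S\le\frac k{3\ell},\qquad w((I-P_S)S)\lessapprox TW(s/k)^{1-1/\tau}. \tag{5}$$
With a large absolute constant $C_0$, put
$$j=\Big\lceil\frac k{C_0s\ell^2}\Big\rceil,\qquad\lambda=2Tj^{1/\tau-1}\lessapprox T(s/k)^{1-1/\tau}.$$
If $\lambda>1$, then $P_S=0$ satisfies (5), because $w(S)\le W$. So assume $\lambda\le1$. Then $j\ge2$, and also $\lambda\ge n^{-1/2}$.

The set $Z=\{z:h_K(z)\le2W\}$ has Gaussian measure at least $1/2$. Consider the symmetric convex set
$$A=\big\{(\langle u,z\rangle/(2W))_{u\in S}:z\in Z\big\}\subset[-1,1]^S.$$
Suppose that it $\lambda$-shatters $j$ coordinates $u_1,\dots,u_j$. Then for each sign vector $\sigma$ there is $z\in Z$ with
$$j\lambda\le\frac1{2W}\Big\langle\sum_i\sigma_iu_i,z\Big\rangle\le\Big\|\sum_i\sigma_iu_i\Big\|_K .$$
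Since $j\lambda=2Tj^{1/\tau}$, this contradicts (1).

Lemma 1 now applies with $v=j-1$ and $J\le C\ell$. It covers $Z$ by at most
$$(4e^s/\lambda)^{2(j-1)}\le\exp\{C(j-1)s\ell\}$$
translates of $\{z:h_S(z)\le t\}$, where $t=C\ell W\lambda$. By (b), and since $j\ge2$,
$$\mathbf P\{h_S(g)\le t\}\ge\exp\{-C(j-1)s\ell\}\ge\exp\{-Ck/(C_0\ell)\}.$$
For $C_0$ large enough, Lemma 2 gives (5).

Next we apply (5) repeatedly. Let $s_i=2^iD$, and let $r$ be the first index with $s_r\ge k$. Then $s_r\le2k$ and $r\le3\ell$. By (a), $K$ has a $CW/\sqrt k$-net $S_r\subset K$ with $|S_r|\le e^{s_r}$.

Given $S_i$ with $|S_i|\le e^{s_i}$, $i\ge1$, put $P_i=P_{S_i}$ and apply (a) to $(I-P_i)S_i$. We obtain $S_{i-1}\subset S_i$ with $|S_{i-1}|\le e^{s_{i-1}}$ such that every $u\in S_i$ has some $v\in S_{i-1}$ with
$$|(I-P_i)(u-v)|\lessapprox\frac{TW(s_i/k)^{1-1/\tau}}{\sqrt{s_i}}=\frac{TW}{\sqrt k}\Big(\frac k{s_i}\Big)^\alpha\le\frac{TW}{\sqrt k}\Big(\frac kD\Big)^\alpha .$$
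Let $P$ project onto the sum of the ranges of $P_1,\dots,P_r$. Its rank is at most $k$, and $|(I-P)u|\le|(I-P_i)u|$ for all $u$ and $i$. Adding the $r+1$ errors proves (4) with $S=S_0$. □

## 4 Estimation of $L^*$ by a balanced quadratic form

Write $y=(Y_1,\dots,Y_n)^T$. The estimate of [7] equals $y^TMy/n$ with $M=I-(\Pi+\Pi^T)/2$, where $\Pi$ is the matrix of a permutation without fixed points. This $M$ is positive semidefinite and has bounded norm. Its diagonal entries all equal one, so each of the unknown conditional variances receives the correct weight. Such diagonal constraints also underlie Rao's variance estimates [21].

A residual projection $I-P$ does not have unit diagonal. We restore the missing part of the diagonal by solving a smaller, weighted problem, and repeat until nothing is missing.

Put $\Delta=(T_nG_n)^\tau$. Theorem 3 below is immediate for $\Delta>1$, with the estimate zero, and for $\Delta=0$, with the estimate $|y|^2/n$. So let $0<\Delta\le1$, and put
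$$D=\max\{1,n\Delta\},\qquad k_j=2^{-j}n/\ell^2 .$$
Let $r$ be the first index with $k_r<1$, so that $r\le C\ell$. For a design $x\in\mathcal X^n$ we proceed as follows.

*Step 1:* Start with $\Lambda_0=I$. For $j=0,\dots,r$, apply Theorem 2 to $K_j=\Lambda_j^{1/2}F_x$ with parameters $k_j$ and $D$, obtaining $P_j$ and $S_j$. Let $\Lambda_{j+1}$ be the diagonal matrix with entries $(\Lambda_j)_{ii}(P_j)_{ii}$.

*Step 2:* Put
$$M_j=\Lambda_j^{1/2}(I-P_j)\Lambda_j^{1/2},\qquad M=\sum_{j=0}^rM_j .$$

*Step 3:* Label each $u\in F_x$ by $(v_0,\dots,v_r)$, where $v_j\in S_j$ minimizes $|(I-P_j)(\Lambda_j^{1/2}u-v_j)|$. Let $S\subset F_x$ contain one vector for each label that occurs.

Write $|u|_M^2=u^TMu$. With $x=(X_1,\dots,X_n)$, the estimate is
$$\widehat L_n=\frac1n\min_{u\in S}|y-u|_M^2 .$$

To make these choices measurable, partition $\mathcal X^n$ into finitely many measurable cells, within each of which the sets $F_x$ are at Hausdorff distance at most one from each other. This is possible because $x\mapsto F_x$ is a measurable map into the compact space of nonempty compact subsets of $[-1,1]^n$. Throughout a cell we use the pair $(M,S)$ of one fixed design in that cell.

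**Theorem 3** *Let $F$ be a class and $1\le\tau\le2$. For every distribution with $|Y|\le1$,*
$$\mathbf E\Big|\widehat L_n-\frac1n\sum_{i=1}^n(Y_i-m(X_i))^2\Big|\le\frac C{\sqrt{n\ell}}+C\ell^C(T_nG_n)^\tau+C\ell\inf_{f\in F}\int(m-f)^2d\mu. \tag{6}$$
*In particular, the upper bound in (2) holds. If $m\in F$ and $(T_nG_n)^\tau=O(n^{-1/2-\eta})$ for some $\eta>0$, then*
$$\sqrt n\,(\widehat L_n-L^*)\to N\big(0,\mathbf{Var}\{(Y-m(X))^2\}\big)\quad\textit{in distribution.}$$

The limit law is the one we would get from the average squared residual if $m$ were known.

**Proof.** We first establish
$$M_{ii}=1,\qquad\|M\|\le C\ell,\qquad\|M-I\|_{\rm HS}^2\le Cn/\ell,\qquad\log|S|\le C\ell D. \tag{7}$$
The diagonal of $M_j$ is $\Lambda_j-\Lambda_{j+1}$. Since $k_r<1$, we have $P_r=0$ and $\Lambda_{r+1}=0$, so the diagonal of $M$ telescopes to $I$. The entries of $\Lambda_j$ lie in $[0,1]$, so each $M_j$ is positive semidefinite with norm at most one. Also,
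$$\operatorname{tr}\Lambda_0=\ell^2k_0,\qquad\operatorname{tr}\Lambda_{j+1}\le\operatorname{tr}P_j\le k_j=2k_{j+1}. \tag{8}$$
The matrix $M'=\sum_{j\ge1}M_j$ has trace $\operatorname{tr}\Lambda_1\le k_0$ and norm at most $r$. As $M-I=M'-P_0$, we get $\|M-I\|_{\rm HS}^2\le2(r+1)k_0$. Finally, there are at most $e^{(r+1)D}$ labels. This proves (7).

Next we bound $w(K_j)$. Let $\Lambda$ be a nonnegative diagonal matrix with trace $s>0$, and put $n_i=\lceil n\Lambda_{ii}/s\rceil$. The design $x'$ that repeats each $x_i$ exactly $n_i$ times has at most $2n$ points. Padding it to length $2n$ and splitting it in halves shows that $w(F_{x'})\le2nG_n$. Since $\Lambda_{ii}\le sn_i/n$, fact (b) gives
$$w(\Lambda^{1/2}F_x)\le\sqrt{s/n}\;w(F_{x'})\le2\sqrt{sn}\,G_n .$$
Together with (8), this yields
$$w(K_j)^2/k_j\lessapprox nG_n^2. \tag{9}$$

Each $K_j$ has type $\tau$ with constant $T_n$, and $\max\{1,k_j/D\}\le1/\Delta$. By (4) and (9), two vectors $u,u'$ with the same label satisfy
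$$|u-u'|_M^2=\sum_j\big|(I-P_j)\Lambda_j^{1/2}(u-u')\big|^2\lessapprox n\Delta^{2/\tau}\Delta^{-2\alpha}=n\Delta .$$
Allowing for the change of design within a cell, we obtain
$$\max_{u'\in F_x}\min_{u\in S}|u'-u|_M^2\lessapprox n\Delta+1. \tag{10}$$

Now condition on $X_1,\dots,X_n$. Write $y=\theta+\xi$ with $\theta_i=m(X_i)$. The $\xi_i$ are independent and centered, and each lies in an interval of length 2. We have
$$n\widehat L_n-|\xi|^2=\xi^T(M-I)\xi+Z,$$
where
$$Z=\min_{u\in S}Z_u,\qquad Z_u=|\theta-u|_M^2+2\xi^TM(\theta-u).$$
Since $M-I$ has zero diagonal,
$$\mathbf E\{(\xi^T(M-I)\xi)^2\}\le2\|M-I\|_{\rm HS}^2\le Cn/\ell. \tag{11}$$

With $t=1/(2\|M\|)$, Hoeffding's lemma gives
$$\mathbf E\,e^{-tZ_u}\le\exp\big\{-t|\theta-u|_M^2+2t^2|M(\theta-u)|^2\big\}\le1 .$$
By Jensen's inequality, the negative part of $Z$ satisfies $\mathbf EZ^-\le t^{-1}\log(1+|S|)$. Therefore
$$\mathbf E|Z|=\mathbf EZ+2\mathbf EZ^-\le\min_{u\in S}|\theta-u|_M^2+C\ell^2D .$$
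For any $f\in F$, (7) and (10) bound the right-hand side by
$$C\ell\sum_i(m(X_i)-f(X_i))^2+C\ell^C(n\Delta+1).$$
Combine this with (11), average over the design and divide by $n$. Since $\ell^C/n=O((n\ell)^{-1/2})$, we obtain (6).

The remaining statements follow because the variables $(Y_i-m(X_i))^2$ are i.i.d., lie in $[0,4]$ and have mean $L^*$. □

Theorems 1 and 3 together give the following characterization.

**Corollary** *If $T_n$ grows at most polylogarithmically for $\tau=2$, then $R_n$ equals $n^{-1/2}+G_n^2$ up to polylogarithmic factors.*

Here are some examples. The orders of $R_n$ are stated up to logarithms, with constants depending on the class.

1. *Lipschitz functions.* Let $F$ consist of the 1-Lipschitz functions from a separable metric space to $[-1,1]$. On its linear span, the norm of $F_x$ is a maximum of at most $n^2$ absolute values of linear forms. The maximal inequality for Rademacher sums gives $T_n\le C\sqrt\ell$ for $\tau=2$. On $[0,1]^d$, $d\ge3$, we have $G_n\asymp n^{-1/d}$, so the rate of [7] is minimax up to logarithms.

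2. *Sobolev balls.* Let $F$ be a ball of $W^{s,q}([0,1]^d)$, scaled to be bounded by one, with $q<\infty$ and integer $s$ satisfying $d/q<s<d/2$. This space has type 2. The entropy bound of Birman and Solomjak [4] and the usual bump functions give $G_n\asymp n^{-s/d}$. Thus $R_n$ is of order $n^{-1/2}+n^{-2s/d}$.

3. *Linear regression in infinite dimension.* Let $m(x)=\langle\beta,x\rangle$, where $\beta$ is in the unit ball of $\ell_q$ or of the Schatten class $S_q$, $2\le q<\infty$, and $x$ is in the dual unit ball. These spaces have type 2 and their duals have type $q/(q-1)$ (see [14], [26]). Hence $G_n\asymp n^{-1/q}$, and $R_n$ is of order $n^{-1/2}+n^{-2/q}$.

4. *Mixed norms.* If instead $\beta$ is in the unit ball of $\ell_q(\ell_\tau)$, $1<\tau\le2\le q<\infty$, and $x$ is in the dual unit ball, then the type is $\tau$ and again $G_n\asymp n^{-1/q}$. The estimate is asymptotically normal for $q<2\tau$.

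For type 2 the minimization over $S$ can be dropped, and the construction extends to two responses.

**Theorem 4** *Let $F$ and $F'$ be classes, and let $\delta$ and $\delta'$ be their values of $T_nG_n$ for $\tau=2$. There is a matrix $M$, depending only on the classes and on $X_1,\dots,X_n$, with the following property. If the data are i.i.d. copies of $(X,Y,Y')$, where $|Y|,|Y'|\le1$ and the two regression functions lie in $F$ and $F'$, then*
$$\mathbf E\Big|\frac{y^TMy'}n-\mathbf E\,\mathbf{Cov}\{Y,Y'\mid X\}\Big|\le\frac C{\sqrt n}+C\ell^C\Big(\delta\delta'+\frac{\delta+\delta'}{\sqrt n}\Big).$$

**Proof.** For $\tau=2$ and $D=1$, Theorem 2 covers $(I-P)K$ by at most two balls. They cover every segment $[-u,u]$ in this set, so $|u|$ is at most twice their radius. In Step 1, apply this to both classes with $k_j/2$ in place of $k_j$, and let $P_j$ project onto the sum of the two ranges. Use cells that work for both classes.

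The bounds on $M$ in (7) remain valid, and so does (9). Writing $y=\theta+\xi$ and $y'=\theta'+\xi'$, we obtain
$$|\theta|_M\lessapprox\sqrt n\,\delta+1,\qquad|\theta'|_M\lessapprox\sqrt n\,\delta'+1 .$$
Now expand
$$y^TMy'-\xi^T\xi'=\theta^TM\theta'+\theta^TM\xi'+\xi^TM\theta'+\xi^T(M-I)\xi' .$$
The first term is at most $|\theta|_M|\theta'|_M$ in absolute value. Given the design, the other three have second moments at most $\|M\||\theta|_M^2$, $\|M\||\theta'|_M^2$ and $2\|M-I\|_{\rm HS}^2$. Finally, $\xi^T\xi'/n$ is an average of bounded i.i.d. variables with mean $\mathbf E\,\mathbf{Cov}\{Y,Y'\mid X\}$. □

## 5 Classes with a slow rate of convergence

The dependence on the type in Theorem 3 cannot be avoided by any estimate.

**Theorem 5** *Let $1\le\tau\le2$.*

*(i) For every $n\ge3$ and $G\in(0,1]$ there is a class on a finite set such that*
$$T_n\le C\sqrt{\log n},\qquad G_n\le G,\qquad R_n\ge c\,(n^{-1/2}+G^\tau).$$

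*(ii) Let $p>2$ and $\beta>\beta_0:=\max\{1/p,\ 2/p-\alpha\}$. There is a class, not depending on $n$, such that*
$$\sup_nT_n<\infty,\qquad G_n=O(n^{-1/p}),\qquad\inf_n\,n^{2\beta/(1+2\beta)}R_n>0 .$$

By (i), the upper bound in (2) is sharp up to logarithms as a bound in terms of $n$, $G_n$ and $\tau$, for polylogarithmic $T_n$.

In (ii), $\beta_0<1/2$ exactly when $p>2\tau$. So the threshold $p=2\tau$ for $\sqrt n$-consistency cannot be raised, even for a fixed class with bounded type constant. If $\tau<2$ and $p\ge2\tau/(2-\tau)$, then $2\beta_0/(1+2\beta_0)=2/(p+2)$. In that range no method guarantees a better exponent than splitting the data.

For $\tau<2$ we do not determine the rate of each individual class. Nor do Theorem 3 and part (ii) give the same exponent when $2\tau<p<2\tau/(2-\tau)$ and $G_n=O(n^{-1/p})$ is required at all sample sizes.

**Proof.** Fix an integer $D\ge2$ and a real $q\ge2$, and put $\kappa=D^{2/q}$. Regard complex $D\times D$ matrices as functions on $\{1,\dots,D\}^2$. We equip them with two norms. The unit ball of $E_0$ is the absolutely convex hull of the matrices $uv^T$, $u,v\in\{-1,1\}^D$. The space $E_1$ is $L_q$ of the uniform distribution.

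Let $E=[E_0,E_1]_\vartheta$ be the complex interpolation space with $\vartheta=2-2/\tau=1-2\alpha$, where $E=E_\vartheta$ if $\vartheta\in\{0,1\}$. The interpolation theorem for operators (Bergh and Löfström [3], Theorems 4.1.2 and 5.1.2) gives three facts.

- Each $uv^T$ has norm at most one in $E$, since this holds in $E_0$ and in $E_1$.
- Every linear functional $z$ satisfies $\|z\|_{E^*}\le\|z\|_{E_0^*}^{1-\vartheta}\|z\|_{E_1^*}^{\vartheta}$.
- The map $(f_i)\mapsto\sum_i\sigma_if_i$ has norm at most one from $\ell_1(E_0)$ to $L_2(E_0)$. By Khintchine's inequality, it has norm at most $C\sqrt q$ from $\ell_2(E_1)$ to $L_2(E_1)$. Hence
$$\mathbf E\Big\|\sum_i\sigma_if_i\Big\|_E^2\le Cq\Big(\sum_i\|f_i\|_E^\tau\Big)^{2/\tau}. \tag{12}$$

For $0<\varepsilon\le1/\kappa$, let $F(D,\varepsilon)$ be the set of real matrices with $\|f\|_E\le\varepsilon$. The second fact, applied to point evaluations, shows that its members are bounded by $\varepsilon\kappa\le1$.

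For a design $x$, consider the functional $z(f)=\sum_ig_if(x_i)$. Its norm on $E_0$ is a maximum of at most $4^D$ absolute values of Gaussian variables with variance $n$. The unit ball of $E_1$ is bounded by $\kappa$, and the domain has $D^2$ points. Thus
$$\mathbf E\|z\|_{E_0^*}\le\min\{n,C\sqrt{nD}\},\qquad\mathbf E\|z\|_{E_1^*}\le\kappa\min\{n,D\sqrt n\}.$$
Hölder's inequality gives
$$G_n(F(D,\varepsilon))\le C\varepsilon\kappa\,\min\{1,D/n\}^\alpha\,\min\{1,D^2/n\}^{1/2-\alpha}. \tag{13}$$

For the lower bound we use the standard second moment computation for a rank one signal. Let $X$ be uniform and $Y\in\{-1,1\}$. Compare $m=0$, for which $L^*=1$, with $m=\varepsilon uv^T$ for independent uniform sign vectors $u,v$, for which $L^*=1-\varepsilon^2$. Put $\rho=n\varepsilon^2/D$, and let $V,V'$ be independent sums of $D$ uniform signs. For $\rho<1$, the $\chi^2$ divergence between the two laws of the sample satisfies
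$$1+\chi^2=\mathbf E\Big(1+\frac{\varepsilon^2VV'}{D^2}\Big)^n\le\mathbf E\,e^{\rho VV'/D}\le\mathbf E\,e^{\rho^2V^2/(2D)}\le(1-\rho^2)^{-1/2}.$$
For $\rho\le1/2$ their total variation distance is at most $1/5$. Hence
$$R_n(F(D,\varepsilon))\ge\varepsilon^2/4\qquad\text{whenever }D\ge2n\varepsilon^2. \tag{14}$$

To prove (i), take $\varepsilon=c_0G^{\tau/2}$ with a small absolute constant $c_0$. If $n\varepsilon^2\le1$, the class $\{0\}$ works, by Theorem 1. Otherwise take $D=\lceil2n\varepsilon^2\rceil\le3n\varepsilon^2\le n$ and $q=2\ell$. Then $\kappa\le e$, and (12) gives $T_n\le C\sqrt\ell$. By (13),
$$G_n\le C\varepsilon^{1+2\alpha}=C\varepsilon^{2/\tau}\le G .$$
The lower bound follows from (14) and Theorem 1.

To prove (ii), fix $q\ge2$ with $\beta-2/q>\beta_0$. For $s\ge1$ put $D_s=2^s$ and $\varepsilon_s=D_s^{-\beta}$, and let $\|\cdot\|_{(s)}$ be the norm whose unit ball is $F(D_s,\varepsilon_s)$. On the disjoint union of the domains, define
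$$F=\Big\{(f_s)_{s\ge1}:\sum_s\|f_s\|_{(s)}^2\le1\Big\}.$$
For $f^1,\dots,f^j\in F$, (12) and Hölder's inequality give
$$\mathbf E\sum_s\Big\|\sum_i\sigma_if_s^i\Big\|_{(s)}^2\le Cq\,j^{2/\tau-1}\sum_{i,s}\|f_s^i\|_{(s)}^2\le Cq\,j^{2/\tau}.$$
Thus $T_n\le C\sqrt q$ for all $n$.

As a function of $n$, the expression
$$n^{1/p}\min\{1,D/n\}^\alpha\min\{1,D^2/n\}^{1/2-\alpha}$$
is largest at $n=D$ or at $n=D^2$, and its maximum is $D^{\beta_0}$. Summing (13) over the blocks gives
$$G_n\le Cn^{-1/p}\sum_sD_s^{\beta_0+2/q-\beta}=O(n^{-1/p}).$$
Finally, apply (14) to the first block with $D_s^{1+2\beta}\ge2n$. It gives
$$R_n\ge\tfrac14\,4^{-\beta}(2n)^{-2\beta/(1+2\beta)}.\qquad\square$$
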